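# Resilient State Recovery with a Support Prior: A Short Proof of the Row-RIP Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted $\ell_1$ decoder estimates the state of a cyber-physical system under sparse attacks by discounting the measurements that a detector has flagged. Zheng, Anubi and Dixon bounded its error in terms of the weight and the detector's precision. They assumed a row-restricted isometry property (Row-RIP) with a small enough constant, and a limited number of false alarms. In this paper, we derive their theorem from two short estimates, with no block decomposition and no rearrangement of the weighted norm. The hypotheses are the original ones, including two sign conventions that the original proof uses without stating. Under these hypotheses, the argument gives a strictly smaller bound whose value involves neither the weight nor the precision. An example shows that the original bound fails without either convention.

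## 1 Notation and Preliminaries

Vectors are written in bold lower case, matrices in upper case, and index sets in calligraphic letters. For an index set $\mathcal S$, its size is $|\mathcal S|$ and its complement is $\mathcal S^c$. We write $\mathbf h_{\mathcal S}$ and $H_{\mathcal S}$ for the entries of $\mathbf h$ and the rows of $H$ indexed by $\mathcal S$.

For nonnegative weights $\mathbf w$, let $\|\mathbf h\|_{1,\mathbf w}\triangleq\sum_i\mathbf w_i|\mathbf h_i|$. For $\omega\in(0,1)$, the weight vector $\mathbf w(\mathcal S,\omega)$ equals $\omega$ on $\mathcal S$ and $1$ elsewhere.

Besides the triangle inequality for real numbers, the proofs use

$$
\|\mathbf h_{\mathcal S}\|_1\le\sqrt{|\mathcal S|}\,\|\mathbf h_{\mathcal S}\|_2,
\qquad
\|\mathbf h_{\mathcal S}\|_2^2\le\|\mathbf h_{\mathcal S}\|_\infty\|\mathbf h_{\mathcal S}\|_1. \tag{1}
$$

## 2 Introduction

An attacker who controls a few sensors of a cyber-physical system can corrupt their readings by arbitrary amounts. Estimating the state then amounts to correcting sparse errors, for which $\ell_1$ decoding is a standard method [1, 2]. When a detector supplies an estimate of the attacked set, called a support prior, the suspected measurements can be given less weight.

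Support priors have been widely studied in compressed sensing. The authors in [3] gave weight zero to the estimated support. The authors in [4] allowed any weight in $[0,1]$ and obtained better guarantees when more than half of the estimate is correct. Their proof rests on an inequality involving the symmetric difference of the true and estimated supports. The authors in [5] built a weighted null space property on the same inequality, and the authors in [6] adapted the argument of [4] to state estimation.

The main theorem of Zheng, Anubi and Dixon [7, Theorem 5.3] bounds the error of the weighted decoder under a Row-RIP condition. Its proof, the only one we know of, follows [4] in four stages:

1. Split the weighted norm over true and false positives and negatives, and rearrange it to expose the symmetric difference.
2. Cut the error outside the attacked set into sorted blocks, and sum over the blocks.
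3. Compare the symmetric difference with the union of the attacked set and the first block.
4. Recombine the pieces and apply the Row-RIP.

**Contributions**: We prove this theorem under its original hypotheses, with its two implicit sign conventions made explicit (Remark 4.3). The first three stages are no longer needed. The observation is that these hypotheses leave a factor of two to spare. For a suitable $\gamma$, a state error of norm $d$ produces $\ell_1$ mass at least $2\gamma d$ on the rows that are neither attacked nor flagged, and at most $\gamma d$ on the attacked rows. Optimality bounds the difference by twice the noise level. The resulting bound is already smaller than that of [7], so the weight and the symmetric difference never have to be tracked.

The individual tools are known. Lemma 3.4 is the calculation that Guruswami, Lee and Razborov use for spread subspaces [8, proof of Lemma 2.11(a)], and we give it in full. Recovery was deduced from an $\ell_1$–$\ell_2$ inequality on a subspace in [9, 10] and, for state estimation, in [11]. The optimality inequality (8) is standard, and merging the true and estimated supports is familiar from the zero-weight case [3]. What we add is that these tools suffice for the weighted theorem, with a better constant.

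Section 3 sets up the model and proves the one lemma needed. Section 4 proves the theorem. Section 5 gives an example, and Section 6 concludes.

## 3 Model Development and Resilience Properties

### 3.1 System Model

Let $\mathbf x_{i+1}=A\mathbf x_i$ and $\mathbf y_i=C\mathbf x_i+\mathbf e_i$, with $n$ states and $m$ sensors. Stacking $T$ consecutive measurements gives

$$
\mathbf y=H\mathbf x+\mathbf e,\qquad
H=\begin{bmatrix}(CA^{T-1})^\top&\cdots&(CA)^\top&C^\top\end{bmatrix}^\top\in\mathbb R^{Tm\times n}, \tag{2}
$$

where $\mathbf x$ is the state at the start of the window. From here on, subscripts index the entries of stacked vectors. The matrix $H$ has full column rank, and $\underline\sigma$ is its smallest singular value.

The vector $\mathbf e$ contains both attack and noise. At most $k\ge1$ sensors are attacked at each time, and the noise level is $\varepsilon$. Thus the attack support $\mathcal T$ satisfies

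$$
|\mathcal T|\le Tk,\qquad \|\mathbf e_{\mathcal T^c}\|_1<\varepsilon, \tag{3}
$$

while $\mathbf e_{\mathcal T}$ is arbitrary.

**Definition 3.1 (Weighted Decoder).** Given $\mathbf w\in[0,1]^{Tm}$, the weighted decoder returns any

$$
\hat{\mathbf x}\in\operatorname*{arg\,min}_{\mathbf z\in\mathbb R^n}\|\mathbf y-H\mathbf z\|_{1,\mathbf w}. \tag{4}
$$

### 3.2 Row-RIP

**Definition 3.2 (Row-RIP [7]).** We write $H\triangleright\mathsf{rRIP}(q)$ if, for some $\delta\in(0,1)$,

$$
(1-\delta)\|\mathbf z\|_2^2\le\|H_{\mathcal S}\mathbf z\|_2^2\le(1+\delta)\|\mathbf z\|_2^2
$$

for all $\mathbf z\in\mathbb R^n$ and $|\mathcal S|\le q$. The infimum of such $\delta$ is $\delta_q$.

We need only the upper inequality, in the form

$$
\|H_{\mathcal S}\mathbf z\|_2\le L\|\mathbf z\|_2\quad\text{for all }\mathbf z\in\mathbb R^n\text{ and }|\mathcal S|\le q. \tag{5}
$$

The Row-RIP gives (5) with $L=\sqrt{1+\delta_q}$.

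**Remark 3.3.** Read literally, the lower inequality in Definition 3.2 fails for every set of fewer than $n$ rows, so it must be restricted, for example to $|\mathcal S|=q$. We make no use of this defect, and the choice of repair does not matter. For $q\le Tm$, the upper inequality for sets of exactly $q$ rows already implies (5).

**Lemma 3.4 (Mass Outside Any $q$ Rows, cf. [8]).** *Suppose (5) holds for some $L>0$ and some integer $1\le q\le Tm$. Then, for all $\mathbf z\in\mathbb R^n$ and $|\mathcal U|\le q$,*

$$
\|H_{\mathcal U^c}\mathbf z\|_1\ge2\sqrt q\,(\underline\sigma-L)\|\mathbf z\|_2.
$$

*Proof.* By homogeneity, assume $\|\mathbf z\|_2=1$. Let $\mathcal S$ index $q$ entries of $\mathbf h=H\mathbf z$ of largest magnitude. Their squares sum to at most $L^2$, so every other entry has magnitude at most $L/\sqrt q$. By (1),

$$
\underline\sigma^2\le\|\mathbf h_{\mathcal S}\|_2^2+\|\mathbf h_{\mathcal S^c}\|_2^2\le L^2+\frac{L}{\sqrt q}\|\mathbf h_{\mathcal S^c}\|_1.
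$$

The claim follows because $\|\mathbf h_{\mathcal U^c}\|_1\ge\|\mathbf h_{\mathcal S^c}\|_1$ by the choice of $\mathcal S$, and $\underline\sigma^2-L^2\ge2L(\underline\sigma-L)$. ∎

## 4 Resilient State Recovery

We first bound the error for arbitrary weights in $[0,1]$ on a small flagged set. The theorem of [7] is then a matter of substituting its parameters.

### 4.1 Resilient Recovery with General Weights

**Theorem 4.1 (Recovery Uniform in the Weights).** *Consider the model (2)–(3). Suppose (5) holds for some $L>0$ and some integer $1\le q\le Tm$, and that*

$$
\gamma\triangleq\sqrt q\,(\underline\sigma-L)\ge\sqrt{Tk}\,L. \tag{6}
$$

*Let $\mathbf w\in[0,1]^{Tm}$ equal $1$ outside a set $\hat{\mathcal T}$ with $|\mathcal T\cup\hat{\mathcal T}|\le q$. Then every solution of (4) satisfies*

$$
\|\hat{\mathbf x}-\mathbf x\|_2\le\frac{2\varepsilon}{\gamma}. \tag{7}
$$

*Proof.* Let $\mathbf h=H(\mathbf x-\hat{\mathbf x})$ and $d=\|\hat{\mathbf x}-\mathbf x\|_2$, so that $\mathbf y-H\hat{\mathbf x}=\mathbf e+\mathbf h$. Bound $|\mathbf e_i+\mathbf h_i|-|\mathbf e_i|$ from below by $-|\mathbf h_i|$ on $\mathcal T$, and by $|\mathbf h_i|-2|\mathbf e_i|$ on $\mathcal T^c$. Optimality of $\hat{\mathbf x}$ and (3) give

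$$
0\ge\|\mathbf e+\mathbf h\|_{1,\mathbf w}-\|\mathbf e\|_{1,\mathbf w}
\ge\sum_{i\notin\mathcal T}\mathbf w_i|\mathbf h_i|-\sum_{i\in\mathcal T}\mathbf w_i|\mathbf h_i|-2\varepsilon. \tag{8}
$$

The first sum is at least $\|\mathbf h_{(\mathcal T\cup\hat{\mathcal T})^c}\|_1\ge2\gamma d$, by Lemma 3.4. The second is at most $\|\mathbf h_{\mathcal T}\|_1\le\sqrt{Tk}\,Ld\le\gamma d$, by (1), (5) and (6). Hence $\gamma d\le2\varepsilon$. ∎

### 4.2 Resilient Recovery with Support Prior

In the next statement, (12) is the conclusion of [7, Theorem 5.3], and (11) is the stronger bound that our proof gives.

**Theorem 4.2 (Recovery with Support Prior).** *Consider the model (2)–(3). Let the prior $\hat{\mathcal T}$ satisfy $|\hat{\mathcal T}|=\rho|\mathcal T|$ and $|\mathcal T\cap\hat{\mathcal T}|=\mathsf{PPV}\,|\hat{\mathcal T}|$, with $\rho>0$ and precision $\mathsf{PPV}\in(0,1)$. Assume the following.*

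1. *$H\triangleright\mathsf{rRIP}((a+1)Tk)$ for some $a\in\frac1{Tk}\mathbb Z$ with*

$$
a>\max\Big(1,\ \frac1{(\underline\sigma-1)^2},\ (1-\mathsf{PPV})\rho\Big),\qquad k\le\frac m{2a+1}.
$$

2. *For some $\mu_1\in(0,\underline\sigma]$,*

$$
\delta_{(a+1)Tk}<\frac{a(\underline\sigma-\mu_1)^2}{(1+\sqrt a)^2}-1. \tag{9}
$$

*For $\omega\in(0,1)$, put $\kappa=1+\rho-2\,\mathsf{PPV}\rho$ and*

$$
\mu_2=\mu_1+\frac{(1-\omega)(1-\sqrt\kappa)}{\sqrt a}\sqrt{1+\delta_{(a+1)Tk}}. \tag{10}
$$

*Then every solution of (4) with $\mathbf w=\mathbf w(\hat{\mathcal T},\omega)$ satisfies*

$$
\|\hat{\mathbf x}-\mathbf x\|_2\le\frac{2\varepsilon}{\big(\underline\sigma-\sqrt{1+\delta_{(a+1)Tk}}\big)\sqrt{(a+1)Tk}}. \tag{11}
$$

*Whenever $\mu_2>0$, this bound is strictly smaller than, and so implies,*

$$
\|\hat{\mathbf x}-\mathbf x\|_2\le\frac{2\varepsilon}{\mu_2\sqrt{aTk}}. \tag{12}
$$

*Proof.* Take $q=(a+1)Tk$ and $L=\sqrt{1+\delta_q}$. By condition 1, $q$ is an integer with $q\le Tm$, (5) holds, and

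$$
|\mathcal T\cup\hat{\mathcal T}|=\big(1+(1-\mathsf{PPV})\rho\big)|\mathcal T|\le q.
$$

Adding $1$ to (9) and taking square roots gives $\underline\sigma-L>\mu_1+L/\sqrt a$. Since $\mu_1>0$ and $(1-\omega)(1-\sqrt\kappa)\le1$,

$$
\gamma>\sqrt{aTk}\,\Big(\mu_1+\frac L{\sqrt a}\Big)\ge\max\Big(\sqrt{Tk}\,L,\ \mu_2\sqrt{aTk}\Big). \tag{13}
$$

The first term of the maximum gives (6), so Theorem 4.1 yields (11). The second gives the comparison with (12). ∎

**Remark 4.3.** The conventions $\mu_1\le\underline\sigma$ and $\mu_2>0$ are not written in the statement in [7], but its proof uses both. The first is needed to take square roots in (9), and the second to divide by $\mu_2$. Section 5 shows that (12) is false without either one. The bound (11) holds whatever the sign of $\mu_2$.

**Remark 4.4.** Under the hypotheses of Theorem 4.2, Theorem 4.1 also applies with all weights equal to $1$. The unweighted decoder therefore obeys (11), and hence (12) when $\mu_2>0$. Thus the inequality $\mu_2>\mu_1$ for $\mathsf{PPV}>1/2$, noted in [7, Remark 5.4], compares two upper bounds and does not by itself show that the prior reduces the error. This does not conflict with the gains observed in the simulations of [7].

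**Remark 4.5.** A dependence on the prior can be kept if desired. By the Cauchy–Schwarz inequality, the second sum in (8) is at most $\|\mathbf w_{\mathcal T}\|_2Ld$, where $\|\mathbf w_{\mathcal T}\|_2^2=\big(1-(1-\omega^2)\rho\,\mathsf{PPV}\big)|\mathcal T|$. Under the hypotheses of Theorem 4.2, this refines (11) to

$$
\|\hat{\mathbf x}-\mathbf x\|_2\le\frac{2\varepsilon}{2\gamma-L\sqrt{\big(1-(1-\omega^2)\rho\,\mathsf{PPV}\big)|\mathcal T|}}.
$$

## 5 Numerical Example

This example shows that the hypotheses can be met and that both sign conventions are necessary. It plays no part in the proof.

Let $T=n=k=1$, $m=40$, $a=3$, and $H=\sqrt{2/5}\,(1,\dots,1)^\top$. Then $\underline\sigma=4$ and $\delta_4=3/5$, whether Definition 3.2 is imposed on sets of exactly four rows or on all nonempty sets of at most four rows.

Take $\mathcal T=\{1\}$, $\hat{\mathcal T}=\{1,2,3\}$ and $\omega=1/2$. Then $\rho=3$, $\mathsf{PPV}=1/3$, $\kappa=2$, and

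$$
\mu_2=\mu_1-(\sqrt2-1)\sqrt{2/15}\approx\mu_1-0.151.
$$

Condition 1 holds. Inequality (9) holds whenever $|4-\mu_1|\ge2$, because its right side is then at least $11-6\sqrt3>3/5$.

1. For $\mu_1=2$, all hypotheses hold and $\mu_2>0$. The bound (12) is about $0.625\,\varepsilon$, while (11) is about $0.366\,\varepsilon$.
2. For $\mu_1=0.1$, we have $\mu_2<0$, so the right side of (12) is negative.
3. For $\mu_1=100>\underline\sigma$, let every entry of $\mathbf e$ equal $\sqrt{2/5}$, so that (3) holds with $\varepsilon=25$. The unique solution of (4) is $\hat{\mathbf x}=\mathbf x+1$. The error is $1$, while the right side of (12) is below $0.3$.

## 6 Conclusion

Under its original Row-RIP hypotheses and sign conventions, the error bound of Zheng, Anubi and Dixon follows from comparing the attacked rows with the rows that are neither attacked nor flagged. The prior enters this comparison only through the size of $\mathcal T\cup\hat{\mathcal T}$, and the resulting bound is strictly smaller than the original.

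These hypotheses are strong enough for the unweighted decoder to meet the same bound. A natural next step is to find weaker Row-RIP conditions under which an accurate prior guarantees recovery although the unweighted decoder can fail.
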